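# The Stack Capacity of State Space Models: An Exact Characterization of Nested State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which finite automata a state space model (SSM) can track is now largely understood. Much less is known about stacks, on which hierarchical syntax depends. We study *nested state tracking*, in which a run of a finite automaton may be interrupted by a new run, to any depth, and later resumed. We determine exactly which such problems SSMs of any width and number of layers can solve, for nonnegative, real and complex diagonal gates and for arbitrary matrix gates. States are exact, and gates take finitely many values. The criterion is a system of equations over the integers, the integers modulo 2, finite cyclic groups, or all finite groups, respectively. It is decidable in polynomial time for diagonal gates and undecidable for matrix gates. As consequences, no such model handles nested conditionals with an optional `else`, and three-token agreement can require negative, complex or nondiagonal gates even when every bounded-depth fragment is star-free.

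## 1 Introduction

Linear recurrences can be trained in parallel and run with a state of fixed dimension. This has made SSMs such as Mamba (Gu and Dao, 2023) a serious alternative to transformers, and it raises the question of what linearity costs.

For finite-state problems there are sharp answers. Sarrof, Veitsman and Hahn (2024) proved that, among regular languages, finite-precision SSMs with nonnegative gates model exactly the star-free ones. Complex diagonal gates reach the solvable groups (Shakerinava et al., 2026), and matrix gates reach all regular languages (Merrill et al., 2024; Grazzi et al., 2025).

For hierarchical structure, the picture rests on examples. Sarrof et al. showed that two layers model bounded-depth Dyck languages with optimal memory, and suggested that diagonal updates might suffice for the hierarchical structure of language. A depth bound, however, makes a language regular. Their result leaves open what one fixed SSM can keep on a stack.

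We answer this question for the nested version of every finite automaton (Theorem 4). An SSM can store a feature of a suspended run by accumulating token weights that cancel when the run ends. Higher layers can repeat this, with weights that depend on the features already stored. Our main result is that no other strategy recovers more. The lower bound is unconditional and holds for any number of layers. It separates all four kinds of gates on context-free languages inside $\mathrm{TC}^0$ (Theorem 2), and it settles when expressibility can be decided (Theorem 5).

## 2 Background

### 2.1 State Space Models

**SSM Layers.** A layer has a row vector $h_t$ as its state and computes
$$h_t=h_{t-1}A(x_t)+B(x_t),\qquad z_t=\phi(h_t,x_t).$$
The first layer reads token embeddings, and each later layer reads the outputs of the preceding one. A readout $\rho$ is applied to the last output.

**Gate Classes.** An SSM is NONNEGATIVE, REAL or COMPLEX if its gates $A(x)$ are diagonal with entries of that kind. The class MATRIX allows arbitrary matrices. Mamba's gates are nonnegative, while those of DeltaNet and RWKV-7 belong to MATRIX.

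**Precision Assumption.** An unbounded stack needs unbounded memory, so we keep the recurrence exact. A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities with real coefficients. A map is *piecewise polynomial* if it is polynomial on each piece of a finite semialgebraic partition. Continuity is not required. Throughout, we assume:

> $A,B,\phi,\rho$ are piecewise polynomial, and $A$ and $\rho$ take finitely many values.

This covers models that mix the state linearly or bilinearly, normalize it, and round the result to a fixed number of bits. Only finitely many values remain after rounding, so any activation function may follow. It also covers models that pass exact real activations through ReLU networks, products and thresholds, and round only their gates.

### 2.2 Modeling Nested Structure

The alphabet $\Sigma$ is divided into *openers*, *inner symbols* and *closers*.

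**Definition 1.** A *bracket automaton* $\mathcal A$ has a finite state set $Q$ with $|Q|\ge2$, a root $q_0\in Q$, and partial deterministic transitions $q\mapsto qa$ forming a strongly connected graph. Transitions out of $q_0$ carry openers, transitions into $q_0$ carry closers, and all others carry inner symbols.

We run $\mathcal A$ on an initially empty stack of non-root states.

- An opener $a$ pushes $q_0a$, whatever the stack contains.
- An inner symbol $a$ replaces the top state $q$ by $qa$.
- A closer $a$ pops the top state $q$, provided $qa=q_0$.

A word is a *valid prefix* if all its steps are defined. Its *current state* is the top of the resulting stack, or $q_0$ if the stack is empty. The language $D(\mathcal A)$ consists of the valid prefixes that leave the stack empty. These are visibly pushdown languages (Alur and Madhusudan, 2004). They generalize Dyck languages from pairs of brackets to constructs with any regular internal syntax.

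A *completion* of $q\ne q_0$ is a word of inner symbols, followed by one closer, that leads from $q$ to $q_0$. The automaton is *reduced* if distinct non-root states have different sets of completions. Merging states makes any bracket automaton reduced without changing its language.

### 2.3 Tracking, Prediction and Recognition

An SSM *tracks* a function $f$ on $Q$ if it outputs $f$ of the current state after every nonempty valid prefix. It *predictively models* $D(\mathcal A)$ if it outputs the set of legal next symbols, including an end marker when the stack is empty. It *recognizes* $D(\mathcal A)$ if it decides membership for all nonempty words. In each case, one SSM must work at all lengths and depths.

## 3 Theoretical Results

### 3.1 A Linear Register Can Be a Stack

Give the $K$ bracket types of a Dyck language the digits $1,\dots,K$, and fix a large base $\beta$. On the $i$-th opener, update $h\leftarrow h/\beta+i$. On the matching closer, update $h\leftarrow\beta(h-i)$. The integer nearest to $h$ names the innermost open bracket. This is the classical fractal stack (Siegelmann and Sontag, 1995; Tabor, 2000), and it is a NONNEGATIVE layer of width one.

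The update is linear because the closer announces which digit to subtract. A nonlinear RNN can read the digit from its own state, and so can run any bracket automaton. An SSM layer must be told by the input or by a lower layer.

### 3.2 Difficulty of Optional and Agreeing Tokens

Let $\mathrm{COND}$ be the language of freely nested constructs `if … fi` and `if … else … fi`. For a finite group $G$, let $\mathrm{AGREE}_G$ be the language of freely nested constructs
$$\langle_g\ \cdots\ |_h\ \cdots\ \rangle_{gh}\qquad(g,h\in G).$$
For $G=\mathbb Z_2$, the closer records whether the other two tokens agree. All these languages lie in $\mathrm{TC}^0$, since the tokens of a construct can be matched by counting.

**Theorem 2.** *Every bounded-depth fragment of these languages is star-free. At unbounded depth, for both recognition and predictive modeling:*

1. *No SSM models $\mathrm{COND}$, even with MATRIX gates.*
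2. *$\mathrm{AGREE}_G$ can be modeled with NONNEGATIVE gates iff $G$ is trivial, with REAL gates iff $|G|$ is a power of two, and with COMPLEX gates iff $G$ is solvable. MATRIX gates always suffice.*

The proof is in Appendix E. A construct of $\mathrm{AGREE}_G$ involves a single multiplication, and no result is passed between constructs. The need for richer gates comes entirely from nesting.

### 3.3 Exact Characterization of Nested State Tracking

Let $P_0=\{\{q_0\},Q\setminus\{q_0\}\}$. All partitions below refine $P_0$. Given a partition $P$, write $[q]$ for the class of $q$. The *label* of a transition is $([q],a,[qa])$. It is what a layer knows about that transition if the lower layers track $P$.

**Definition 3.** A *potential* for $P$ with values in a group $H$ is a map $\psi:Q\to H$ such that the *weight* $\psi(q)^{-1}\psi(qa)$ of each transition depends only on its label.

Associate with each gate class $\mathcal C$ a family of groups $\mathcal H_{\mathcal C}$:

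| Gate class $\mathcal C$ | Family $\mathcal H_{\mathcal C}$ |
|---|---|
| NONNEGATIVE | $\mathbb Z$ |
| REAL | $\mathbb Z_2$ |
| COMPLEX | all finite cyclic groups |
| MATRIX | all finite groups |

A partition is *stable* if all its potentials with values in these groups are constant on its classes. Start from $P_0$. While the partition is not stable, split its classes by the values of a potential that witnesses this. The final partition $P_{\mathcal C}(\mathcal A)$ does not depend on the choices (Lemma 6).

**Theorem 4.** *Let $\mathcal A$ be a bracket automaton and $\mathcal C$ a gate class.*

1. *Some SSM of class $\mathcal C$ tracks $f$ if and only if $f$ is constant on the classes of $P_{\mathcal C}(\mathcal A)$. In that case $|Q|-1$ layers suffice.*
2. *If $\mathcal A$ is reduced, the following are equivalent:*
   - *some SSM of class $\mathcal C$ predictively models $D(\mathcal A)$;*
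   - *some SSM of class $\mathcal C$ recognizes $D(\mathcal A)$;*
   - *every class of $P_{\mathcal C}(\mathcal A)$ is a singleton.*

The construction (Appendix B) uses one stack register per potential. For NONNEGATIVE and REAL gates, inputs of depth $n$ need $O(n)$ bits of state, whatever their length.

The converse (Appendices C and D) must exclude every other use of a real-valued state. Complete constructs can be inserted anywhere without changing the stack. We insert limits of such words, chosen to erase as much of a layer's state as possible. Sufficiently deep in the stack, tokens act invertibly on what survives, and their action is a potential with values in a Lie group. Stability forces this potential to be constant on classes. The layer can therefore be kept from distinguishing states in the same class, and the argument moves to the next layer.

### 3.4 Deciding What an SSM Can Track

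**Theorem 5.** *Given $\mathcal A$ and $f$, whether some SSM of class $\mathcal C$ tracks $f$ is decidable in polynomial time for NONNEGATIVE, REAL and COMPLEX gates. It is undecidable for MATRIX gates.*

The proof is in Appendix E. For diagonal gates, each refinement solves a linear system. For matrix gates, the first refinement already asks whether a finitely presented group has a nontrivial finite quotient.

## 4 Discussion

**Related Work.** The closest results are Theorems 4 and 6 of Sarrof et al. (2024). Later algebraic work treats regular languages and finite groups (Shakerinava et al., 2026; Nowak et al., 2026; *Orbit*, 2027). Beyond regular languages, there are constructions for counting logics (Alsmann et al., 2026), complexity-theoretic upper bounds (Merrill et al., 2024, 2026), and communication lower bounds for composition (Zubić et al., 2026). Moore (1998) proved lower bounds for real-valued recognizers by VC-dimension arguments. We know of no earlier exact characterization of what deep linear recurrences can store on a stack.

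Several ingredients have precedents. Segoufin and Sirangelo (2007) attach groups to grammars in their study of XML validation by finite automata. Iterated integer counting underlies C-RASP (Yang and Chiang, 2024). Minimal idempotents come from Ellis's work in topological dynamics. Our limits of matrices are relatives of Furstenberg's quasi-projective maps (see Goldsheid and Margulis, 1989), and products of subspaces of an algebra were studied by Okniński and Putcha (2000).

**Take-Aways.** *First*, success on Dyck languages is weak evidence of a general stack, since Dyck closers reveal exactly what must be erased. *Second*, negative and complex gates matter even for syntax with no periodicity at any bounded depth. *Third*, richer transition matrices do not close the gap to nonlinear RNNs on stacks, although they do on regular languages. *Fourth*, the encoding matters: if each transition has its own token, every map $Q\to\mathbb Z$ is a potential and one register suffices.

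**Limitations.** Our lower bound uses the freedom to insert any number of complete constructs at any position, so it does not classify all context-free grammars. It also does not cover gates with infinitely many values, or rounding inside the recurrence. The constructions need precision that grows with depth. We make no claims about learning.

## 5 Conclusion

We have characterized the nested state tracking problems solvable by SSMs with each of four kinds of gates. In every case, the features that can be tracked are exactly those obtained by iterating potentials. The gates determine only the groups in which the potentials take values.

## References

- Alsmann, Noori and Lange (2026). On the expressiveness of state space models via temporal logics. arXiv:2601.19467.
- Alur and Madhusudan (2004). Visibly pushdown languages. *STOC*.
- Bridson and Wilton (2015). The triviality problem for profinite completions. *Invent. Math.* 202.
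- Goldsheid and Margulis (1989). Lyapunov indices of a product of random matrices. *Russian Math. Surveys* 44.
- Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- Gu and Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Hindman and Strauss (1998). *Algebra in the Stone–Čech Compactification*.
- Hochschild (1965). *The Structure of Lie Groups*.
- Kannan and Bachem (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8.
- Malcev (1940). On isomorphic matrix representations of infinite groups. *Mat. Sbornik* 8.
- Marker (2002). *Model Theory: An Introduction*.
- McNaughton and Papert (1971). *Counter-Free Automata*.
- Merrill, Petty and Sabharwal (2024). The illusion of state in state-space models. *ICML*.
- Merrill, Jiang, Li, Lin and Sabharwal (2026). Why are linear RNNs more parallelizable? arXiv:2603.03612.
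- Moore (1998). Dynamical recognizers: Real-time language recognition by analog computers. *Theoret. Comput. Sci.* 201.
- Nowak, Cotterell and Boumasmoud (2026). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- Okniński and Putcha (2000). Subspace semigroups. *J. Algebra* 233.
- Onishchik and Vinberg (1990). *Lie Groups and Algebraic Groups*.
- *Orbit: State tracking with orthogonal and triangular state-space models* (2027). arXiv:2612.47027.
- Pillay (1988). On groups and fields definable in o-minimal structures. *J. Pure Appl. Algebra* 53.
- Sarrof, Veitsman and Hahn (2024). The expressive capacity of state space models: A formal language perspective. *NeurIPS*.
- Segoufin and Sirangelo (2007). Constant-memory validation of streaming XML documents against DTDs. *ICDT*.
- Shakerinava, Khavari, Ravanbakhsh and Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. *ICLR*.
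- Siegelmann and Sontag (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.
- Tabor (2000). Fractal encoding of context-free grammars in connectionist networks. *Expert Systems* 17.
- Yang and Chiang (2024). Counting like transformers. *COLM*.
- Zubić, Li, Wang and Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## A Potentials

Call a group *$\mathcal C$-detectable* if each of its nontrivial finitely generated subgroups has a nontrivial homomorphism to a member of $\mathcal H_{\mathcal C}$.

**Lemma 6.** *$P_{\mathcal C}(\mathcal A)$ is the coarsest stable refinement of $P_0$. Every potential for it with values in a $\mathcal C$-detectable group is constant on classes.*

*Proof.* Suppose a stable $P^*$ refines $P$. A potential for $P$ is a potential for $P^*$, so it is constant on the classes of $P^*$. By induction, $P^*$ refines every partition produced by the procedure. This gives the first claim.

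For the second, choose a representative $r_C$ of each class $C$. If $\psi$ is a potential, so is $\psi'(q)=\psi(q)\psi(r_{[q]})^{-1}$, and $\psi'$ equals $1$ on representatives. If its values generate a nontrivial group, compose it with a nontrivial homomorphism to a member of $\mathcal H_{\mathcal C}$. The resulting potential is nonconstant on some class, contradicting stability. ∎

## B Constructions for Theorem 4

**Lemma 7.** *Let $\psi$ be a potential for $P$ with values in $\mathbb Z$ or in a member of $\mathcal H_{\mathcal C}$. One layer of class $\mathcal C$, given the label of each transition, can output $\psi$ of the current state and of the previous current state.*

*Proof.* Translate $\psi$ so that $\psi(q_0)$ is the identity. Write $w$ for the weight of the current label and $q_1\cdots q_n$ for the stack.

*Integer values.* Adding a constant on all non-root states, assume their values lie in $\{1,\dots,m\}$. Take a power of two $\beta\ge4m$. On openers, inner symbols and closers respectively, update
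$$h\leftarrow h/\beta+w,\qquad h\leftarrow h+w,\qquad h\leftarrow\beta(h+w).$$
Starting from $0$, these preserve $h=\sum_{i=1}^n\beta^{i-n}\psi(q_i)$, because a closer has weight $-\psi(q_n)$. The nearest integer to $h$ is the required value.

*Finite groups.* Choose a unitary representation and a unit row vector $v$ whose images $vg$ are distinct. Use roots of unity for cyclic groups, in particular $\pm1$ for $\mathbb Z_2$, and the regular representation otherwise. The updates
$$h\leftarrow(h/\beta+v)w,\qquad h\leftarrow hw,\qquad h\leftarrow\beta(hw-v)$$
preserve
$$h=\sum_{i=1}^n\beta^{i-n}\,v\,\psi(q_i)\psi(q_{i+1})\cdots\psi(q_n).$$
Thus $h=0$ on the empty stack, and otherwise $\|h-v\psi(q_n)\|\le1/(\beta-1)$. For large $\beta$, a nearest-point test recovers $\psi(q_n)$.

Each update is invertible given the label, so the previous value can be read as well. ∎

Labels for $P_0$ are determined by the input symbol. The first layer uses the integer potential that equals $1$ off the root, and so tracks $P_0$. A stack of layers that reports the previous and current class in $P$, and forwards the symbol, determines the label for $P$. Each refinement therefore costs one more layer, and there are at most $|Q|-2$ refinements. This proves sufficiency in Theorem 4(1).

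If all classes are singletons, we obtain predictive modeling. For recognition, let layers use the identity update on undefined labels. At the first illegal symbol the previous state is still decoded correctly, so one more layer can count errors. Accept when the count is zero and the stack is empty.

**Remark 8.** Gates of norm greater than one can be avoided. Add a bottom layer that computes $c^t$ for a small $c>0$, and store $c^th_t$ in place of $h_t$. Gates are multiplied by $c$, increments by $c^t$, and decoding remains semialgebraic.

## C Limits of Matrices

We use the following standard facts.

- **(F1)** A compact Hausdorff monoid $S$ in which every map $x\mapsto gx$ is continuous has an idempotent $e$ for which $eSe$ is a group (Hindman and Strauss, 1998, Chapters 1–2).
- **(F2)** For any Boolean combination $\theta(x,y)$ of polynomial equations, sequences satisfying $\theta(a_i,a_j)\Leftrightarrow i\le j$ have bounded length. This follows from the model-theoretic stability of the field $\mathbb C$ (Marker, 2002).
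- **(F3)** A group with semialgebraic underlying set and multiplication has a Lie group structure with finitely many components. Its semialgebraic subgroups are closed, and semialgebraic homomorphisms are continuous (Pillay, 1988). In particular, a proper semialgebraic subgroup has smaller dimension, or equal dimension and fewer components.
- **(F4)** Compact subgroups of $\mathrm{GL}_n(\mathbb R)$ are real algebraic (Onishchik and Vinberg, 1990).
- **(F5)** A Lie group with finitely many components is diffeomorphic to the product of a maximal compact subgroup, which meets every component, and a Euclidean space. A simply connected solvable Lie group has a subnormal series with factors $\mathbb R$ (Hochschild, 1965).
- **(F6)** Finitely generated linear groups are residually finite (Malcev, 1940).

### C.1 Sign Types

Let $V$ be a finite-dimensional real vector space. A finite list $v_1,\dots,v_m$ in $V$ defines a *sign type* $s=[v_1,\dots,v_m]$. This is the function sending a linear functional $\lambda$ to the sign of the first nonzero $\lambda(v_i)$, or to $0$ if there is none.

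The type is unchanged if we scale an entry positively, add a combination of earlier entries to it, or delete a zero. It has a unique orthonormal list, so the set $T(V)$ of types is semialgebraic. The spans of the initial segments form the *chain* of $s$. We write $\langle s\rangle$ for the span of the whole list.

Give $T(V)$ the topology of pointwise convergence in $\{-1,0,1\}^{V^*}$. It is the closure of the types of single vectors, and hence compact. Indeed, $[v_1,\dots,v_m]$ is the limit of $[\sum_it^iv_i]$ as $t\downarrow0$. Conversely, along an ultrafilter of nonzero vectors, $v/\|v\|$ tends to some $v_1$. This decides the limiting sign whenever $\lambda(v_1)\neq0$. The remaining functionals are handled by induction in $V/\mathbb Rv_1$.

For a type of vectors $s=[v_i]$ and a type of matrices $x=[M_j]$, put
$$sx=[v_iM_j],$$
ordered lexicographically with $i$ first. Its value at $\lambda$ is the first nonzero value among $x(M\mapsto\lambda(v_iM))$. It is also the limit of $s(v\mapsto\lambda(v\sum_jt^jM_j))$ as $t\downarrow0$. So the product is well defined and continuous in $x$. It is continuous in $s$ when $x$ is a single matrix. It is associative and semialgebraic, and $\langle sx\rangle=\langle s\rangle\langle x\rangle$, where a product of subspaces means the span of the products.

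Let $\mathfrak M$ be the real algebra of all real matrices of a fixed size for MATRIX, of complex upper triangular matrices for COMPLEX, and of real upper triangular matrices otherwise. Let $\mathcal F=T(\mathfrak M)$. For NONNEGATIVE, keep only the types that give each diagonal entry a nonnegative sign. In every case $\mathcal F$ is a compact semialgebraic monoid.

### C.2 The Structure of $\mathcal F$

Order idempotents by $f\le e$ if $ef=fe=f$.

**Lemma 9.** *Strictly decreasing sequences of idempotents in $\mathcal F$ have bounded length.*

*Proof.* At most $2^{\dim\mathfrak M}$ types share a chain, so we may assume $f_1>f_2>\cdots$ have distinct chains. Then $f_if_j$ has the same chain as $f_j$ exactly when $i\le j$. On lists padded to a fixed length, this relation is a Boolean combination of rank conditions. Apply (F2). ∎

**Lemma 10.** *Let $S\subseteq\mathcal F$ be a closed submonoid and $e\in S$ an idempotent such that $K=eSe$ is a group. Let $\Gamma$ be the group of units of $e\mathcal Fe$, and $N$ the normalizer of $K$ in $\Gamma$. Then $K$ is semialgebraic and $N/K$ is $\mathcal C$-detectable.*

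*Proof.* The group $\Gamma$ is semialgebraic. Write $e=[E_1,\dots,E_m]$ and $\mathcal B=\langle e\rangle$, so that $\mathcal B^2=\mathcal B$. If $\mathcal B=0$, all the groups are trivial, so assume otherwise. The map $x\mapsto\langle x\rangle$ is a homomorphism on $\Gamma$. Let $\Gamma_0$ be its kernel.

**Step 1: $K\cap\Gamma_0$ has finite index in $K$.** For $x,y\in\Gamma$, a strict inclusion $\langle x\rangle\subsetneq\langle y\rangle$ is impossible, since the spans of the powers of $xy^{-1}$ would decrease forever.

Take any ultrafilter on $K$, with limit $t\in S$. Continuity gives $et=t$, so $te\in K$. Each functional in a basis of the annihilator of $\langle t\rangle$ vanishes on $\langle k\rangle$ for almost all $k$. For these $k$,
$$\langle k\rangle=\langle k\rangle\mathcal B\subseteq\langle t\rangle\mathcal B=\langle te\rangle,$$
and equality follows. The span is thus almost constant along every ultrafilter, so it takes finitely many values on $K$.

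**Step 2: elements of $\Gamma_0$ are determined by their action on rays.** Put $R_i=E_1\mathcal B+\dots+E_i\mathcal B$, with $R_0=0$. For each $i$ with $R_i\ne R_{i-1}$, define the right $\mathcal B$-module
$$W_i=\mathcal B/\{b\in\mathcal B:b\mathcal B\subseteq R_{i-1}\}.$$
Since $\mathcal B^2=\mathcal B$, no nonzero vector of $W_i$ is annihilated by $\mathcal B$. For $v\neq0$ in $W_i$ and a type $x=[X_j]$ with span $\mathcal B$, let $v*x$ be the positive ray through the first nonzero $vX_j$. Then $(v*x)*y=v*(xy)$.

Let $x\in\Gamma_0$, so that $x=exe=[E_iX_jE_l]$. The entries with first index at most $i$ span $R_i$. Let $g_i$ be the first $E_iX_j$ that is nonzero in $W_i$. The subspace $Z=R_{i-1}+g_i\mathcal B$ belongs to the chain of $x$, and
$$R_{i-1}\subsetneq Z\subseteq R_i,\qquad Z\mathcal B=Z.$$
Hence $Z=Z\langle x^{-1}\rangle$ also belongs to the chain of $xx^{-1}=e$. It is therefore spanned by some $E_1,\dots,E_r$, which gives $Z=Z\mathcal B=R_r$. This forces $Z=R_i$.

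All other entries with first index $i$ are thus redundant, and $x=[g_iE_l]_{i,l}$. This type depends only on the rays of the $g_i$ in $W_i$. Those rays are $E_i*x=(E_i*e)*x$. So $\Gamma_0$ acts faithfully on the rays fixed by $e$ in the modules $W_i$.

**Step 3: this action is linear.** The rays fixed by $e$ in $W_i$ fill the subspaces
$$U=\{v:vE_1=\dots=vE_{j-1}=0,\ vE_j=cv\},\qquad c>0.\tag{1}$$
Finitely many of these are nonzero, and distinct ones intersect trivially.

Let $x\in\Gamma_0$, and let $X_j$ be its first entry that does not vanish on $U$. Then $X_j$ is injective on $U$. Otherwise, take $v,n\in U$ with $vX_j\ne0$, $n\ne0$ and $nX_j=0$. The different rays of $v$ and $v+n$ would have the same image under $x$.

The subspace $UX_j$ lies in the finite union of the spaces (1), and hence in one of them. The same holds for $x^{-1}$, so $x$ permutes these spaces by linear isomorphisms. Let $\Gamma_1\le\Gamma_0$ be the finite-index subgroup that preserves each of them. Scaling each $X_j|_U$ positively to have determinant $\pm1$ gives a faithful semialgebraic representation
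$$\Lambda:\Gamma_1\to\prod_U\mathrm{GL}(U).$$

**Step 4: $K$ is semialgebraic.** Let $K_1=K\cap\Gamma_1$, and take an ultrafilter on $K_1$ with limit $t$. Then $\langle t\rangle=\mathcal B$ and $te\in K\cap\Gamma_0$. For each $U$, let $J_U\ne0$ be the limit of $\Lambda_U(k)/\|\Lambda_U(k)\|$.

If $v\in U$ and $\lambda(vJ_U)\neq0$, then $([v]t)(\lambda)$ is the sign of $\lambda(vJ_U)$. Thus $v*t$, and hence $v*(te)$, is the ray of $vJ_U$ whenever $vJ_U\ne0$. The injectivity argument of Step 3 shows that $J_U$ is invertible. Therefore $te\in K_1$ and $\Lambda(k)\to\Lambda(te)$.

So $\Lambda(K_1)$ is compact. By (F4), $K_1$ is semialgebraic, and so is its finite extension $K$. By (F3), $L=N/K$ is a Lie group with finitely many components.

**Step 5: in the triangular cases, $\Gamma$ is solvable.** We use the fact that the unit group of an algebra is solvable if all commutators lie in a nilpotent ideal.

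Let $\mathcal J$ be the ideal of strictly upper triangular elements of $\mathcal B$. The algebra $\mathcal B$ acts commutatively on each $W_i\mathcal J^r/W_i\mathcal J^{r+1}$. Suppose $x\in\Gamma_0$ sends $0\ne v\in U$ to $v'=vX_j\in U'$. Since $x^{-1}$ sends $v'$ back to a positive multiple of $v$, both vectors have the same level $r$ in this filtration. By commutativity, the nonzero image of $v'$ in the quotient satisfies the equations (1) of both $U$ and $U'$. Hence $U=U'$, and $\Gamma_0=\Gamma_1$. Each $\Lambda_U(\Gamma_0)$ consists of units of the algebra $\{b|_U:b\in\mathcal B,\ Ub\subseteq U\}$, so $\Gamma_0$ is solvable.

For $\Gamma/\Gamma_0$, lift the identity of $\mathcal B/\operatorname{rad}\mathcal B$ to an idempotent $\pi\in\mathcal B$. The quotient $\mathcal B/\mathcal B\pi\mathcal B$ is nilpotent and equal to its own square, so $\mathcal B\pi\mathcal B=\mathcal B$. For $x\in\Gamma$ put $V_x=\pi\langle x\rangle\pi$. Then $V_xV_y=V_{xy}$ and $\langle x\rangle=\mathcal BV_x\mathcal B$.

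Since $\pi\in V_xV_{x^{-1}}$, the matrix
$$g_x=\pi\Big(\sum_jt^jX_j\Big)\pi$$
has, for small $t>0$, a nonzero diagonal entry wherever $\pi$ does. So it is a unit of $\pi\mathfrak M\pi$. The inclusions $V_eg_x\subseteq V_x$, $g_xV_e\subseteq V_x$ and $V_xg_{x^{-1}}\subseteq V_e$ give $V_x=V_eg_x=g_xV_e$ by dimension. Thus $\Gamma/\Gamma_0$ is a quotient of a subgroup of the solvable unit group of $\pi\mathfrak M\pi$.

**Step 6: torsion in the real triangular cases.** Suppose $x\in\Gamma$ has finite order $r$ and gives every diagonal entry a nonnegative sign. We show that $x=e$.

For small $t$, the spectrum of $g_x$ in $\pi\mathfrak M\pi$ is positive. So $g_x$ is a real polynomial in $g_x^r\in V_e$. Hence $g_x\in V_e$ and $x\in\Gamma_0$. If $X_j$ is the first entry not vanishing on $U$, then $\sum_{i\le j}t^iX_i$ has nonnegative diagonal and acts on $U$ as $t^jX_j$. Thus $\Lambda_U(x)$ has positive eigenvalues and finite order, so it is the identity.

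For NONNEGATIVE, $\Gamma$ is therefore torsion-free. For REAL, applying the claim to $x^2$ shows that elements of finite order have order at most two.

**Step 7: detectability.** Let $\Delta\le L$ be nontrivial and finitely generated, and let $L^\circ$ be the identity component.

- MATRIX. Either $\Delta$ maps nontrivially to the finite group $L/L^\circ$, or it has nontrivial adjoint image, or it is central in $L^\circ$. In each case it has a nontrivial finite quotient, using (F6) in the second.
- COMPLEX. By Step 5, $\Delta$ is solvable. Its abelianization is nontrivial and finitely generated, so it has a nontrivial finite cyclic quotient.
- REAL and NONNEGATIVE. By Step 6, the compact group $\Lambda(K_1)$ contains no circle, so $K$ is finite. The torsion bounds of Step 6 then pass to $L$. Its maximal compact subgroup is therefore finite of exponent at most two, and trivial for NONNEGATIVE. By (F5) and Step 5, $L^\circ$ has a subnormal series with factors $\mathbb R$. If $\Delta\le L^\circ$, then $\Delta$ maps onto $\mathbb Z$, and hence onto $\mathbb Z_2$. Otherwise the class is REAL, and $\Delta$ maps onto $\mathbb Z_2$ through $L/L^\circ$. ∎

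## D Lower Bound for Theorem 4

### D.1 Linearization

**Lemma 11.** *An SSM of class $\mathcal C$ is equivalent to a system of recurrences $v^{(k)}_t=v^{(k)}_{t-1}M^{(k)}_t$ with the following properties. The matrix $M^{(k)}_t$ is determined by the current symbol and the signs of finitely many linear functionals of $v_{t-1}^{(k-1)}$, or by the symbol alone if $k=1$. Its type belongs to the monoid $\mathcal F$ for $\mathcal C$. The output is determined in the same way from the last layer.*

*Proof.* By composing the piecewise polynomial maps, write the update of layer $k$ as
$$h^{(k)}\leftarrow h^{(k)}A+p(h^{(1)},\dots,h^{(k-1)}).$$
The matrix $A$ and the polynomial map $p$ come from a finite list. They are selected by the symbol and by finitely many polynomial signs in the previous states of the lower layers.

Let $d\ge1$ bound the degrees of all the maps $p$, and give the coordinates of layer $k$ weight $d^k$. Let $v^{(k)}$ list the monomials in layers $1,\dots,k$ up to a weight large enough to express all sign tests. In the complex case, include the conjugate coordinates. Substituting the updates does not increase weight, so $v^{(k)}$ evolves linearly.

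Order monomials lexicographically, giving priority to later layers and later coordinates. For diagonal gates, substitution sends a monomial to itself times a product of gate entries or their conjugates, plus earlier monomials. The matrix is therefore triangular of the required kind. For sign patterns that never occur, select the identity matrix and an arbitrary output. ∎

The same proof applies to upper triangular gates whose diagonal entries obey the restriction of the class. In particular, it covers local convolutions.

### D.2 Limit Words

Let $Y_k$ be the product of the spaces of sign types for the first $k$ layers, with $Y_0$ a point. Let $p_{\rm in}$ denote the type of the initial state. By Lemma 11, words act continuously on $Y_k$. The product $M(p,w)$ of the matrices that layer $k+1$ applies along a word $w$ is locally constant in $p\in Y_k$.

A *limit word* is an ultrafilter on $\Sigma^*$. For $Z\subseteq\Sigma^*$, let $\overline Z$ be the compact set of ultrafilters containing $Z$. Define
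$$\omega\omega'=\lim_{w'\to\omega'}\lim_{w\to\omega}ww',\qquad p\omega=\lim_{w\to\omega}pw,\qquad F(p,\omega)=\lim_{w\to\omega}[M(p,w)].$$
Then $\overline Z\,\overline{Z'}\subseteq\overline{ZZ'}$, and both $p\omega$ and $F(p,\omega)$ are continuous in $\omega$. Moreover,
$$p(\omega\omega')=(p\omega)\omega',\qquad(p,s)\omega=(p\omega,\,sF(p,\omega)),\qquad F(p,\omega\omega')=F(p,\omega)F(p\omega,\omega').\tag{2}$$
The first two identities follow from continuity. For the third, fix $w'$. For $\omega$-almost all $w$ we have $M(pw,w')=M(p\omega,w')$, so the inner limit is $F(p,\omega)[M(p\omega,w')]$. The outer limit follows from continuity of left multiplication.

### D.3 Hiding the Stack from Each Layer

Write $D=D(\mathcal A)$ and $P=P_{\mathcal C}(\mathcal A)$. Let $\mathrm{Pre}(\sigma)$ be the set of valid prefixes that produce the stack $\sigma$. Let $\nu$ range over finite sequences of non-root classes of $P$. We write $\nu C$ for $\nu$ extended by $C$, with the convention $\nu\{q_0\}=\nu$.

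**Definition 12.** A *$k$-disguise* consists of:

- a stack $\sigma$ and a limit word $\gamma\in\overline{\mathrm{Pre}(\sigma)}$;
- a point $p_\nu\in Y_k$ for each $\nu$, with $p_\emptyset=p_{\rm in}\gamma$;
- for each $\nu$ and each transition label $\ell=(C,a,C')$, a limit word $\omega_{\nu,\ell}\in\overline{DaD}$ such that $p_{\nu C}\,\omega_{\nu,\ell}=p_{\nu C'}$.

On words assembled from these pieces, the types of the first $k$ layers depend only on the classes of the stack entries above $\sigma$.

A disguise can be *rebased* at any $\nu$. Choose a valid prefix whose stack has class sequence $\nu$, and append the corresponding pieces to $\gamma$. Extend $\sigma$ by that stack, and rename each $\nu\mu$ as $\mu$.

**Lemma 13.** *A $k$-disguise exists for every $k$ up to the number of layers.*

*Proof.* For $k=0$, take $\sigma$ and $\gamma$ empty and $\omega_{\nu,\ell}=a$. Given a $k$-disguise, work in the monoid $\mathcal F$ of layer $k+1$ and put
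$$S_\nu=\{F(p_\nu,\omega):\omega\in\overline D,\ p_\nu\omega=p_\nu\}.$$
By compactness and (2), this is a closed submonoid. By (F1), choose an idempotent $e_\nu\in S_\nu$ for which $K_\nu=e_\nu S_\nu e_\nu$ is a group. For $\ell=(C,a,C')$, put
$$g_{\nu,\ell}=e_{\nu C}\,F(p_{\nu C},\omega_{\nu,\ell})\,e_{\nu C'}.$$

An *excursion* is a path in $\mathcal A$ from $q_0$ to its first return to $q_0$. Every transition lies on one. Suppose an excursion has labels $\ell_1,\dots,\ell_n$ and intermediate classes $C_1,\dots,C_{n-1}$. Inserting words of $D$ into it gives a word of $D$. Hence
$$g_{\nu,\ell_1}\,\kappa_1\,g_{\nu,\ell_2}\cdots\kappa_{n-1}\,g_{\nu,\ell_n}\in K_\nu\qquad\text{for all }\kappa_i\in K_{\nu C_i}.\tag{3}$$

**Making tokens invertible.** Let $\alpha$ be the product of the $g_{\nu,\ell}$ along an initial part of an excursion, ending in class $C$. By (3), there is $\alpha'\in e_{\nu C}\mathcal Fe_\nu$ with $\alpha\alpha'=e_\nu$. Then $f=\alpha'\alpha$ is an idempotent with $f\le e_{\nu C}$, and $y\mapsto\alpha'y\alpha$ is an isomorphism from $e_\nu\mathcal Fe_\nu$ onto $f\mathcal Ff$.

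Let the *height* of an idempotent be the length of the longest strictly decreasing sequence of idempotents starting from it. The height of $e_{\nu C}$ is thus at least that of $e_\nu$, and equality forces $f=e_{\nu C}$. Heights are bounded by Lemma 9, so rebase at a $\nu$ where the height is greatest.

Now every such $\alpha$ is invertible, in the sense that $\alpha\alpha^{-1}=e_\nu$ and $\alpha^{-1}\alpha=e_{\nu C}$. Each $g_{\nu,\ell}$ is invertible too, being a quotient of two consecutive initial products.

**Making the groups agree.** Dividing two instances of (3) gives
$$\alpha K_{\nu C}\alpha^{-1}\subseteq K_\nu.\tag{4}$$
By Lemma 10 these groups are semialgebraic, and conjugation is a semialgebraic embedding. Rebase again, at a $\nu$ that minimizes first the dimension of $K_\nu$ and then its number of components. By (F3), every inclusion (4) becomes an equality.

**Extracting a potential.** Fix $\nu$. For each $q\ne q_0$, let $\alpha_q$ be the product along an initial part of an excursion that ends at $q$. Put $\alpha_{q_0}=e_\nu$. Two paths to $q$ have a common completion, so by (3) the coset $K_\nu\alpha_q$ does not depend on the path. In particular, a transition $q\to q'$ with label $\ell=(C,a,C')$ satisfies
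$$K_\nu\,\alpha_q\,g_{\nu,\ell}=K_\nu\,\alpha_{q'}.$$

Choose a representative $r_C$ of each class, and write $\alpha_{\nu,C}=\alpha_{r_C}$. By equality in (4), the element $\alpha_q\alpha_{\nu,[q]}^{-1}$ normalizes $K_\nu$. Let $\psi(q)$ be its coset in the normalizer modulo $K_\nu$. Then
$$\psi(q)^{-1}\psi(q')=K_\nu\,\alpha_{\nu,C}\,g_{\nu,\ell}\,\alpha_{\nu,C'}^{-1},$$
which depends only on $\ell$. So $\psi$ is a potential for $P$. It is trivial on representatives, and by Lemmas 6 and 10 it is trivial everywhere. Using equality in (4) once more, we obtain $\kappa_{\nu,\ell}\in K_{\nu C'}$ such that
$$g_{\nu,\ell}\,\kappa_{\nu,\ell}=\alpha_{\nu,C}^{-1}\,\alpha_{\nu,C'}.\tag{5}$$

**Building the next disguise.** Every element of $S_\mu$ is realized by a limit word in $\overline D$ that fixes $p_\mu$. Precede $\omega_{\nu,\ell}$ by such a word realizing $e_{\nu C}$, and follow it by one realizing $\kappa_{\nu,\ell}$. The new piece lies in $\overline{DaD}$ and still sends $p_{\nu C}$ to $p_{\nu C'}$. It acts on layer $k+1$ by (5).

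Append to $\gamma$ such a word realizing $e_\emptyset$, and let $s_\emptyset$ be the resulting type of layer $k+1$. For non-root classes define $s_{\nu C}=s_\nu\alpha_{\nu,C}$. Then $s_\nu e_\nu=s_\nu$ for all $\nu$, so the same formula holds for the root class. By (5), the new piece sends $s_{\nu C}$ to $s_{\nu C'}$. The points $(p_\nu,s_\nu)$ therefore form a $(k+1)$-disguise. ∎

### D.4 Completing the Proof

Take a disguise for all layers, and let $q\ne q'$ lie in the same class $C$. Follow $\gamma$ by the pieces along an initial part of an excursion that ends at $q$. This gives a limit word in $\overline{\mathrm{Pre}(\sigma q)}$ that sends $p_{\rm in}$ to $p_C$. In the same way, a limit word in $\overline{\mathrm{Pre}(\sigma q')}$ sends $p_{\rm in}$ to $p_C$. The output after a fixed nonempty word is a locally constant function of the starting type. Hence:

> For every nonempty word $y$, there are $u\in\mathrm{Pre}(\sigma q)$ and $u'\in\mathrm{Pre}(\sigma q')$ such that the SSM gives the same output after $uy$ and $u'y$.

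For tracking, take a nonempty $y\in D$. This gives $f(q)=f(q')$ and proves part (1).

For part (2), suppose $\mathcal A$ is reduced. Exchanging $q$ and $q'$ if necessary, choose a completion $c$ of $q$ that is not a completion of $q'$.

To rule out recognition, let $y$ be $c$ followed by a word that empties $\sigma$. Then $uy\in D$ and $u'y\notin D$.

To rule out predictive modeling, let $y$ be a nonempty word of $D$ followed by the longest prefix of $c$ that is legal from $q'$. Both $uy$ and $u'y$ are valid, but the next symbol of $c$ is legal only after $uy$.

Either task therefore requires all classes to be singletons. ∎

## E Proofs of Theorems 2 and 5

*Proof of Theorem 2.* The reduced automaton for $\mathrm{COND}$ has two non-root states, before and after `else`. Their `fi` transitions have the same label for $P_0$, so every potential gives the two states the same value. Thus $P_0$ is stable for every gate class, and Theorem 4 gives part (1).

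The reduced automaton for $\mathrm{AGREE}_G$ has transitions
$$q_0\xrightarrow{\ \langle_g\ }(1,g)\xrightarrow{\ |_h\ }(2,gh)\xrightarrow{\ \rangle_{gh}\ }q_0.$$
For a subgroup $N\le G$, let $P_N$ have the non-root classes $\{i\}\times Ng$. The potential given by $\psi(q_0)=0$ and $\psi(i,g)=i$, in $\mathbb Z$ or $\mathbb Z_2$, refines $P_0$ to $P_G$.

Let $\chi:N\to H$ be a homomorphism, and let $\tau(g)$ be a fixed representative of $Ng$. Put $\psi(q_0)=1$ and $\psi(i,g)=\chi(g\tau(g)^{-1})$. An inner transition has weight $\chi(\tau(g)h\tau(gh)^{-1})$, which depends only on its label. Each opener and closer occurs on only one transition. So $\psi$ is a potential, and it refines $P_N$ to $P_{\ker\chi}$.

Conversely, let $\psi$ be a potential for $P_N$. Fix $g$, and let $w(h)$ be the weight of $|_h$ on $\{1\}\times Ng$. For $n,n'\in N$, the state $(2,nn'g)$ is reached from $(1,nn'g)$ by $|_1$ and from $(1,ng)$ by $|_{g^{-1}n'g}$. Hence
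$$\psi(1,nn'g)=\psi(1,ng)\,\chi(n'),\qquad\text{where }\chi(n')=w(g^{-1}n'g)\,w(1)^{-1}.$$
This identity makes $\chi$ a homomorphism. If all such homomorphisms are trivial, $\psi$ is constant on each $\{1\}\times Ng$. By the $|_1$ transitions, it is also constant on each $\{2\}\times Ng$.

Refinement thus amounts to repeatedly passing to kernels of nontrivial homomorphisms into members of $\mathcal H_{\mathcal C}$. This reaches the trivial subgroup exactly in the cases stated in part (2).

Finally, consider the finite automaton whose states are the stacks of bounded height, together with a sink. Suppose $u^r$ takes a stack $\sigma$ to itself, where $r\ge1$. Then $u$ preserves height. Let $j$ be the least height reached while reading $u$ from $\sigma$.

- Entries below $j$ are untouched.
- Entries above $j$ are overwritten by values depending only on $u$, which must therefore be their values in $\sigma$.
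- Entry $j$, if it exists, receives no inner symbols, because the inner transitions of both automata are acyclic.

So $u$ fixes $\sigma$. The automaton is counter-free, and its language is star-free (McNaughton and Papert, 1971). ∎

*Proof of Theorem 5.* As in Lemma 6, it suffices to consider potentials that vanish on class representatives. Over an abelian group, these are the solutions of the integer linear system
$$\psi(qa)-\psi(q)=w([q],a,[qa]),\qquad\psi(r_C)=0.$$
Gaussian elimination finds a nonzero solution over $\mathbb Z$ or $\mathbb Z_2$ if there is one. The Smith normal form, computable in polynomial time (Kannan and Bachem, 1979), does the same for solutions over some $\mathbb Z_m$. There are fewer than $|Q|$ refinements, so the three diagonal cases take polynomial time.

For MATRIX, we use the theorem of Bridson and Wilton (2015): it is undecidable whether a finitely presented group has a nontrivial finite quotient. Given a presentation, add generators for inverses so that all relators are positive words and every generator occurs in one. Add a generator $\#$, append it to every relator, and add the relator $\#$. The group is unchanged, and the relators now form a prefix code.

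Let the non-root states of $\mathcal A$ be the proper prefixes of relators, and let the inner symbols be the generators. An inner symbol extends the current prefix when possible, returning to the empty prefix when it completes a relator. Add one opener from $q_0$ to the empty prefix and one closer back.

For $P_0$, all transitions on a given generator have the same label. The inner weights of potentials are therefore exactly the assignments that satisfy the relators. Such a potential is nonconstant off the root exactly when the assignment is nontrivial.

By Theorem 4, the group has a nontrivial finite quotient iff a MATRIX SSM tracks some $f:Q\to\{0,1\}$ that is nonconstant off the root. There are finitely many such $f$, so an algorithm for tracking would decide the Bridson–Wilton problem. ∎
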